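# Existence of Evolutionarily Stable Strategies in Uniform Random Games Has a Sharp Threshold in the Number of Payoff Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deciding whether a symmetric game has an *evolutionarily stable strategy* (ESS) is hard even when its payoffs take three values, and Melissourgos and Spirakis [17] showed that these values may be moved within intervals. On the other hand, a large game with independent payoffs from a continuous light-tailed distribution has an ESS with high probability [13]. We study random games between these two settings. If the payoffs of an $n\times n$ game are independent and uniform on $m$ equally spaced values, then existence of an ESS has a sharp threshold at
$$\log m=2^{1/3}\,\frac{\log n}{(\log\log n)^{2/3}}.$$
If they are drawn independently from any fixed distribution on finitely many rational values (at least two), then an ESS exists with probability at most $n^{-c\log\log n}$. Under the planted clique conjecture at a suitable constant density, it follows that no polynomial-time algorithm that never errs can decide most games with independent fair $0/1$ payoffs.

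## 1 Introduction

### 1.1 Stable Strategies and Random Games

Consider a large population whose members meet in random pairs and play a symmetric game. Following Maynard Smith and Price [16], a mixed strategy is **evolutionarily stable** if a population that uses it earns strictly more than any sufficiently rare mutant. A symmetric Nash equilibrium always exists, but an ESS need not. It is therefore natural to ask whether a typical large game has one, and whether this can be decided quickly.

**An example.** Take three strategies that earn $1$ against each other and $0$ against themselves. Their uniform mixture earns $2/3$ and is an ESS. Now place them inside a game with $n$ strategies whose other payoffs are fair random bits. About $n/8$ strategies earn $1$ against all three, and each of these invades.

To escape such invaders, a support needs about $\log_2 n$ strategies. But about $\log_2 n$ is also the size of the largest block with zeros on the diagonal and ones elsewhere. The two requirements meet at the same size, and many other blocks are internally stable too, so a rough count does not tell us whether an ESS exists. We shall see that with high probability there is none.

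### 1.2 Previous Work

Etessami and Lochbihler [8] proved that deciding existence of an ESS is both **NP**-hard and **coNP**-hard. Conitzer [7] proved that it is $\Sigma_2^P$-complete. Melissourgos and Spirakis [17] showed that the **coNP**-hardness reduction survives when each of its three payoff values is moved within an interval. They compared this with the random case, where the problem is easy, and attributed the difference to the grouping of the payoffs into classes of equal value. That comparison is our starting point.

For continuous payoff distributions, Haigh [11,12] and Kontogiannis and Spirakis [15] studied the number of ESS and the size of their supports. The work closest to ours is that of Hart, Rinott and Weiss [13]. They proved that an ESS with support of size two exists with probability tending to $1$ when the distribution is continuous and has a log-concave tail. For a class of subexponential distributions the limit is $1-e^{-1/2}$. Results on supports of bounded size cannot show that a game has no ESS, and we know of no earlier proof of non-existence for a nonconstant i.i.d. payoff distribution.

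Ties and payoff resolution have been studied for pure Nash equilibria of random games with many players [1,18]. There, coarse payoffs make equilibria more numerous.

### 1.3 Our Results

Let the $n^2$ payoffs be independent and uniform on $m=m(n)\ge2$ equally spaced values, and put
$$b_n=2^{1/3}\,\frac{\log n}{(\log\log n)^{2/3}}.$$
We prove that the probability of an ESS tends to $0$ if $\log m\le(1-\varepsilon)b_n$, and to $1$ if $\log m\ge(1+\varepsilon)b_n$ (Theorem 3). Rounding uniform payoffs to $\sqrt{\log n}$ bits thus leaves a game with no ESS, whereas with $\varepsilon\log n$ bits an ESS still exists.

For every fixed distribution on a finite set of at least two rational values, the probability of an ESS is at most $n^{-c\log\log n}$ (Theorem 4). The answer is then almost always "no", but certifying it is at least as hard as detecting a planted clique (Theorem 5, for rational probabilities). So, under the planted clique conjecture, independence of the payoffs does not by itself make the problem easy.

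Several tools are borrowed. We count supports through random polytopes, and use the independence of disjoint supports, as in [13]. Lemma 3 adapts Bárány's volume bound on the number of facets of a $0/1$ polytope (see [9,20]). Exponential tilting, small-ball estimates by characteristic functions and Lindeberg replacement [6] are classical. Planted cliques were applied to equilibrium computation in [14], and the way we split an edge into two payoffs is a form of the cloning in [5].

Section 2 reduces the counting of supports to the probability that a random matrix is stable, and Section 3 estimates that probability. Section 4 constructs an ESS above the threshold. Section 5 contains the main theorems and Section 6 some open questions.

### 1.4 Definitions and Notation

Logarithms are natural, $|\cdot|$ is the Euclidean norm and $\mathbf 1$ is the all-ones vector. A *zero-sum* vector is one orthogonal to $\mathbf 1$.

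**The random models.** Positive affine changes of the payoffs preserve the ESS. We therefore subtract each payoff from the largest possible one and rescale, obtaining an $n\times n$ matrix $D$ of nonnegative integer *losses*. Its entries are independent with law $F$, and $p=F(0)$.

- In the **uniform model**, $F$ is uniform on $\{0,\dots,m-1\}$ with $m\ge2$.
- In the **fixed model**, $F$ has finite support, does not depend on $n$, and $0<p<1$.

We also write $F(\cdot)$ for the product probability of a vector or matrix, and $d$ for the least positive value of a loss. The positive constants $c,C$ may change from line to line. They may depend on $F$ in the fixed model and are absolute in the uniform model. "Large $k$" means that $k$ exceeds such a constant, which may also depend on a parameter $\varepsilon$ when one is present.

**Background from game theory.**

**Definition 1 (ESS).** A probability vector $x$ is an ESS of $D$ if $y^TDx\ge x^TDx$ for every probability vector $y$, and equality with $y\ne x$ implies $x^TDy<y^TDy$.

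**Definition 2 (Admissible matrix).** A nonnegative $k\times k$ matrix $B$ is *stable* if $z^TBz>0$ for every nonzero zero-sum $z$. It is *admissible* if, in addition, $Bx=v\mathbf 1$ for some strictly positive probability vector $x$ and some $v$. Its *cap* is $\{r\ge0: r\cdot x\le v\}$, and $q=q(B)$ is the probability that a vector of $k$ independent losses lies in the cap.

The vector $x$ is unique, since the difference $z$ of two such vectors has $z^TBz=0$. If $k\ge2$, then $B\neq0$ and so $v>0$. In that case $B$ is invertible. Indeed, if $Bz=0$, the form vanishes at the zero-sum vector $z-(\mathbf 1^Tz)x$, so $z$ is a multiple of $x$ and hence zero.

**Definition 3 (Candidate).** Suppose that $D_{SS}$ is admissible. A strategy $j\notin S$ is an *invader* if the row $D_{jS}$ lies in the cap and $\sum_{i\in S}x_iD_{ij}\ge D_{jj}$. The set $S$ is a *candidate* if $D_{SS}$ is admissible and there is no invader.

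The following criterion is standard; compare [10].

**Lemma 1.** *The support of an ESS is a candidate. Conversely, if $D_{SS}$ is admissible and no row $D_{jS}$ with $j\notin S$ lies in its cap, then $S$ supports an ESS.*

*Proof.* Let $x$ be an ESS with support $S$. Every strategy supported in $S$ is a best response to $x$. Apply Definition 1 to $y=x+z$, for a small nonzero zero-sum $z$ supported in $S$. This gives $z^TDz>0$, so $D_{SS}$ is admissible. An invader $j$ would violate Definition 1 with $y=e_j$.

For the converse, the best responses to $x$ are exactly the strategies $y$ supported in $S$. They satisfy $y^TDy-x^TDy=(y-x)^TD(y-x)$, which is positive for $y\neq x$. ∎

**Background from probability.** We use the following results; see [2,3,19].

- **(B1)** If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $\mathbb E e^{\lambda(f(g)-\mathbb Ef(g))}\le e^{\lambda^2L^2/2}$ for all real $\lambda$.
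- **(B2)** (Talagrand.) A convex $1$-Lipschitz function of independent variables, each confined to an interval of length $L$, deviates from its mean by at least $s$ with probability at most $Ce^{-cs^2/L^2}$.
- **(B3)** If $f$ is convex and $1$-Lipschitz, then $Y\mapsto\operatorname{tr}f(Y)$ is convex on symmetric matrices. It is also $1$-Lipschitz for the trace norm $\|\cdot\|_*$.
- **(B4)** Let $W$ be a $k\times k$ symmetric matrix with independent centred Gaussian entries, of variance $1$ above the diagonal and $2$ on it. Its law is invariant under orthogonal conjugation. The mean spectral distribution of $W/\sqrt k$ converges to the semicircle law $\rho_{sc}$ on $[-2,2]$.
- **(B5)** Let $X$ be $l\times l$ with independent entries from a fixed law of mean $0$, variance $1$ and finite fourth moment. In probability, $\|X\|/\sqrt l\to2$ and $\lambda_{\min}\big((X+X^T)/2\big)/\sqrt l\to-\sqrt2$.

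## 2 Counting Candidate Supports

### 2.1 A First Bound

Let $E_k$ be the expected number of candidates of size $k$. Fix $S$ and condition on an admissible block $D_{SS}=B$. The events that different strategies $j$ invade are then independent, and so are the two conditions for each $j$.

The second condition has probability at least $\gamma$. In the fixed model we take $\gamma=p$, since $D_{jj}=0$ suffices. In the uniform model we take $\gamma=1/2$, by the symmetry $y\mapsto m-1-y$. Hence
$$E_k\le\binom nk\sum_{B\text{ admissible}}F(B)\,\big(1-\gamma q(B)\big)^{n-k}.\tag{1}$$
Only matrices with $F(B)>0$ are considered from now on.

**Lemma 2.** *Let $k_0=(\log n-3\log\log n)/\log(1/p)$. For large $n$, we have $\sum_{k\le k_0}E_k\le e^{-c\log^3n}$.*

*Proof.* Every cap contains $0$, so $q\ge p^k\ge(\log^3n)/n$ for $k\le k_0$. Also $k_0\le C\log n$. By (1), $E_k\le\exp(C\log^2n-c\log^3n)$. ∎

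For larger supports we split the sum (1). Call $B$ **thin** if $q/p^k\le\exp(k^{1/4})$, and **thick** otherwise.

### 2.2 Thin Caps

**Lemma 3.** *For large $k$, the thin matrices contribute at most $C^kk^{-k/2}$ to the right side of (1).*

*Proof.* Put $R=\exp(k^{1/4})$, and choose an integer $L\le Ck^{1/4}$ with $(1+F(d)/p)^L>R$. For $J\subseteq\{1,\dots,k\}$ define the convex body
$$K_J=\Big\{r\ge0:\ \sum_{j\notin J}r_j\le dL,\quad r_j\le R\text{ for }j\in J\Big\}.$$

*Claim (1). Each row of a thin matrix has fewer than $L$ nonzero entries. All its rows lie in one body $K_J$ with $|J|<L$.*

Suppose that the cap contains a vector with $L$ entries equal to $d$. It then contains every vector obtained by setting some entries to zero, so $q/p^k\ge(1+F(d)/p)^L>R$. This is a contradiction.

The rows of $B$ lie in the cap, so the first assertion follows. It also follows that $J=\{j:x_j\le v/(dL)\}$ has fewer than $L$ elements. Every row $b$ satisfies $b\cdot x=v$, and therefore $\sum_{j\notin J}b_j\le dL$.

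Finally, $b_j\le R$. In the fixed model this holds because $k$ is large. In the uniform model the cap contains exactly $q/p^k$ possible rows, and $0,e_j,\dots,b_je_j$ are among them.

*Claim (2). Take any finite list of vectors. At most $C^kk^{k/2}$ ordered $k$-tuples of its members form the rows of a thin matrix whose cap contains no other member.*

The data $x$, $v$ and $J$ do not depend on the order of the rows. To each unordered set of rows that occurs, associate the simplex spanned by those rows and the origin. The matrix is integral and invertible, so this simplex has volume at least $1/k!$.

Different sets give simplices with disjoint interiors. To see this, let their data be $(x,v)$ and $(x',v')$, and let $y=\sum_i\lambda_ib_i'$ be interior to the second simplex. Each $b'_i$ has $b_i'\cdot x\ge v$, and at least one inequality is strict. Thus
$$y\cdot x/v>\sum_i\lambda_i=y\cdot x'/v'.$$
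In the interior of the first simplex the opposite inequality holds.

Consequently at most $k!\operatorname{vol}(K_J)\le(dL)^k(kR)^L$ sets have a given $J$, and there are at most $(k+1)^L$ choices of $J$.

It remains to count the orders of one set. Stability gives $B_{ii}+B_{jj}>B_{ij}+B_{ji}\ge0$, so at most one diagonal entry is zero. By Claim (1), at most $kL^{k-1}$ orders have this property. The product of the three bounds is at most $C^kk^{k/2}$.

We now apply Claim (2) to a list of $N=k+\lfloor\gamma(n-k)/2\rfloor$ independent random rows. Taking expectations,
$$k!\binom Nk\sum_{B\text{ thin}}F(B)(1-q)^{N-k}\le C^kk^{k/2}.$$
A thin matrix has $q\le1/2$ for large $k$, so $(1-\gamma q)^{n-k}\le(1-q)^{N-k}$. Moreover $N\ge\gamma n/2$, so $\binom nk\le C^k\binom Nk$. The lemma follows. ∎

### 2.3 Thick Caps

We compare the rows of a thick matrix with vectors of independent, exponentially tilted losses. For $t\ge0$ put
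$$a(t)=\frac1p\sum_yF(y)e^{-ty},\qquad \mu_t(y)=\frac{F(y)e^{-ty}}{p\,a(t)},\qquad \varphi(t)=\log a(t),\qquad \psi(t)=\min\{\varphi(t),1\}.$$
Then $\mu_t(0)=1/a(t)$, and $\varphi$ is a decreasing bijection from $[0,\infty)$ onto $(0,\log(1/p)]$. We think of $a(t)$ as the scale of $\mu_t$.

**Lemma 4.** *Let $Y$ have law $\mu_t$, and write $a=a(t)$. For all $y$ and all $\lambda\ge0$:*

1. *$\mu_t(y)\le C/a$;*
2. *$\Pr(Y>\lambda a)\le Ce^{-c\lambda}$;*
3. *$\Pr(tY>\lambda)\le Ce^{-\lambda}$;*
4. *some integer $w\ge ca$ satisfies $\sum_y\min\{\mu_t(y),\mu_t(y+w)\}\ge c\,\psi(t)$.*

*Proof.* In the fixed model, $1\le a\le1/p$ and $Y$ is bounded, which gives parts 1 and 2. Part 3 follows from $\mu_t(y)\le F(y)e^{-ty}/p$. For part 4 take $w=d$, and use $\mu_t(0)\ge p$ and $\mu_t(d)\ge F(d)\Pr(Y\ne0)=F(d)(1-1/a)$.

In the uniform model, $\mu_t$ is nonincreasing, which gives part 1. For $y<m$ we have $\Pr(Y=y\mid Y\ge y)\ge1/a\ge1-e^{-t}$, which gives parts 2 and 3. For part 4 take $w=\max\{1,\lfloor a/2\rfloor\}$. The sum equals $\Pr(Y\ge w)\ge1-w/a\ge\psi(t)/2$. ∎

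For $\mathbf t=(t_1,\dots,t_k)$, let $\Pr_{\mathbf t}$ be the law of a $k\times k$ matrix with independent entries, those of column $j$ having law $\mu_{t_j}$. Write $a_j,\varphi_j,\psi_j$ for the values at $t_j$, and
$$\Phi=\sum_j\varphi_j,\qquad\Psi=\sum_j\psi_j,\qquad\pi(\mathbf t)=\Pr\nolimits_{\mathbf t}(B\text{ is stable}).$$
We call $\mathbf t$ a *grid vector* if each $\log(1/p)-\varphi_j$ is a multiple of $1/k$.

**Lemma 5.** *For large $k$, every thick $B$ has a grid vector $\mathbf t$ with*
$$F(B)\le(Ck^2q)^k\Pr\nolimits_{\mathbf t}(B),\qquad\big|\log(q/p^k)-\Phi\big|\le Ck,\qquad\Phi\ge k^{1/5}.$$

*Proof.* If $q\ge1/2$, take $\mathbf t=0$. Otherwise, let $\mu$ be the law of one row under $\mathbf t=\theta x$. As $\theta$ goes from $0$ to $\infty$, the $\mu$-measure of the cap moves continuously from $q$ to $1$. Choose $\theta$ so that it equals $1/2$, and put $u=\theta v$. For every vector $r$,
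$$F(r)=p^ke^{\Phi+\mathbf t\cdot r}\mu(r).\tag{2}$$

We first show that $\mu$ has some mass close to the boundary of the cap. Let $r,r'$ be independent with law $\mu$. By Lemma 4(3), there is $\lambda=\log k+C$ such that $\max_jt_jr_j'\le\lambda$ with probability at least $7/8$. With probability at least $1/8$, both this and $\mathbf t\cdot r\le u<\mathbf t\cdot r'$ hold.

Change $r$ into $r'$ one coordinate at a time. On the event just described, one of the $k$ vectors preceding $r'$ has its inner product with $\mathbf t$ in $[u-\lambda,u]$. Each of these vectors has law $\mu$. Therefore $\mu(u-\lambda\le\mathbf t\cdot r\le u)\ge1/(8k)$, and (2) gives
$$\frac{e^{\Phi+u}}{Ck^2}\le\frac q{p^k}\le e^{\Phi+u}.\tag{3}$$
Each row $b$ of $B$ has $\mathbf t\cdot b=u$, so $F(b)\le Ck^2q\,\mu(b)$. This is the first assertion.

Lemma 4(3) and $\mu(r_j\ne0)\le\varphi_j$ give $\mathbb E[t_jr_j]\le\min\{C,\ \varphi_j\log k+C/k\}$. By Markov's inequality,
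$$u\le2\,\mathbb E[\mathbf t\cdot r]\le\min\{Ck,\ 2\Phi\log k+C\}.$$
Together with (3) and thickness, this proves the other two assertions.

Finally, round each $t_j$ down to the grid. This increases $\Phi$ by at most $1$. It multiplies each $\mu_{t_j}(y)$ by at least $e^{-1/k}$, and hence $\Pr_{\mathbf t}(B)$ by at least $e^{-k}$. All three assertions persist. ∎

**Corollary 1.** *Put $\Phi^*=-\log(np^k)$. For large $k$, the thick matrices contribute to the right side of (1) at most*
$$k^{Ck}\sum_{\mathbf t\text{ grid},\ \Phi\ge k^{1/5}}e^{-|\Phi-\Phi^*|}\,\pi(\mathbf t).$$

*Proof.* We have
$$\binom nk(1-\gamma q)^{n-k}q^k\le\frac{e^k(nq)^ke^{-\gamma nq}}{k!}\le C^ke^{-|\log(nq)|}.$$
For $nq\le1$ the last step is immediate. For $nq>1$ it follows from $e^{\gamma nq}\ge(\gamma nq)^{k+1}/(k+1)!$. Now insert Lemma 5 in (1), and sum first over the matrices assigned to each $\mathbf t$. ∎

## 3 The Probability of Stability

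Throughout this section $k$ is large and $B$ has law $\Pr_{\mathbf t}$. Since $\pi$ is symmetric in its arguments, we assume $a_1\le\dots\le a_k$.

Given an index $o$, define for $i,j\ne o$
$$\Gamma_{ij}=\tfrac12\big(B_{ij}+B_{ji}-B_{io}-B_{oi}-B_{jo}-B_{oj}\big)+B_{oo}.$$
This is the matrix of the form $z^TBz$ in the basis $e_i-e_o$, so it is positive definite when $B$ is stable. As losses are nonnegative, $\Gamma_{ii}\le B_{ii}+B_{oo}$.

### 3.1 Two Bounds for Both Models

The first bound says that stability forces all scales except the smallest to be comparable.

**Lemma 6.** *Let $\Omega=\sum_{i=2}^k(\varphi_k-\varphi_i)$. Then $\pi(\mathbf t)\le(Ck)^ke^{-\Omega/2}$.*

*Proof.* Take $o=1$, and put $M=\max\{1,\max_jB_{jj}/a_j\}$. Condition on every entry except the $B_{ik}$ with $2\le i\le k-1$. Stability requires
$$|\Gamma_{ik}|\le\sqrt{\Gamma_{ii}\Gamma_{kk}}\le2M\sqrt{a_ia_k}.$$
This confines $B_{ik}$ to a known set of at most $9M\sqrt{a_ia_k}$ integers. By Lemma 4(1), these independent events have probabilities at most $CM\sqrt{a_i/a_k}$. Their product is $(CM)^{k-2}e^{-\Omega/2}$. Lemma 4(2) gives $\mathbb EM^k\le(Ck)^k$. ∎

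The second bound needs a small-ball estimate.

**Lemma 7.** *Let $Y\in\mathbb R^h$ have independent coordinates with law $\mu_t$. Let $\Pi$ be an orthogonal projection of rank at least $h/2$. For all $y_0\in\mathbb R^h$ and $\lambda\ge0$,*
$$\Pr\big(|\Pi(Y-y_0)|^2\le\lambda\,a(t)^2\big)\le\exp\big(C\lambda-c\,\psi(t)h\big).$$

*Proof.* Take $w$ from Lemma 4(4), and let $\beta\le1$ be the sum appearing there. The law $\mu_t$ is a mixture in which uniform laws on pairs $\{y,y+w\}$ have total weight $\beta$. Its characteristic function $\chi$ therefore satisfies
$$|\chi(s/w)|\le1-\beta+\beta|\cos(s/2)|\le e^{-\beta(1-\cos s)/4}.$$

Let $g$ be a standard Gaussian vector, and put $f(g)=\sum_i\big(1-\cos(\Pi g)_i\big)$. This function is $\sqrt h$-Lipschitz. Its mean is $\sum_i(1-e^{-\Pi_{ii}/2})\ge\frac13\operatorname{tr}\Pi\ge h/6$. By (B1),
$$\mathbb E\,e^{-|\Pi(Y-y_0)|^2/(2w^2)}=\mathbb E\,e^{\mathrm i\,\Pi g\cdot(Y-y_0)/w}\le\mathbb E\,e^{-\beta f(g)/4}\le e^{-\beta h/24+\beta^2h/32}\le e^{-\beta h/96}.$$
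Markov's inequality completes the proof. ∎

**Lemma 8.** *$\pi(\mathbf t)\le C^k\exp(-ck\sqrt\Psi)$.*

*Proof.* Let $I=\{1,\dots,\lfloor k/2\rfloor\}$ and $a_*=a_{\lfloor k/2\rfloor}$. Let $\Delta\ge1$ be a parameter. By Lemma 4(2), outside an event of probability $C^ke^{-c\Delta k}$, at least half of the indices $i\in I$ have $B_{ii}\le\Delta a_*$.

Condition on such a block $B_{II}$. Choose $o$ among these indices and let $U$ consist of the others, so that $|U|\ge k/5$. We may assume that $\Gamma_{UU}$ is positive definite. Its trace is at most $2\Delta a_*|U|$. Hence the projection $\Pi$ onto its eigenspaces with eigenvalue at most $4\Delta a_*$ has rank at least $|U|/2$.

For $j\notin I$, put $g_j=(\Gamma_{ij})_{i\in U}$ and $X_j=B_{jj}/a_j$. If $B$ is stable, then $(y\cdot g_j)^2\le(y^T\Gamma_{UU}y)\,\Gamma_{jj}$ for all $y$. Therefore
$$|\Pi g_j|^2\le4\Delta a_*\Gamma_{jj}\le4\Delta(X_j+\Delta)\,a_j^2.$$
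Let $\mathcal A_j$ be the event that the left side is at most the right side. Given $B_{II}$, these events depend on disjoint sets of entries, so they are independent.

The vector $2g_j$ equals $(B_{ij})_{i\in U}$ plus a function of other entries. Conditionally on those entries and on $B_{jj}$, Lemma 7 bounds the probability of $\mathcal A_j$ by
$$\exp\big(C_1\Delta(X_j+\Delta)-c_1\psi_jk\big),$$
where $C_1$ and $c_1$ do not depend on $\Delta$.

A bound on a probability remains valid when raised to a power in $(0,1]$. Use the power $c_2/\Delta$, with $c_2\le1$ so small that $\mathbb Ee^{c_2C_1X_j}\le C$. Take expectations and multiply over $j\notin I$. Since $\sum_{j\notin I}\psi_j\ge\Psi/2$,
$$\pi(\mathbf t)\le C^ke^{-c\Delta k}+C^k\exp\Big(\frac{c_2k}{\Delta}\big(C_1\Delta^2-c_1\Psi/2\big)\Big).$$
Choose $\Delta^2=c_1\Psi/(4C_1)$. If this is less than $1$, then $\Psi$ is bounded and the lemma is trivial. ∎

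**Corollary 2.** *If $\Phi\ge k^{1/5}$, then $\pi(\mathbf t)\le\exp(-ck^{21/20})$.*

*Proof.* If $\Psi\ge k^{1/10}$, apply Lemma 8. Otherwise, $\Phi\le\Psi\max\{1,\varphi_k\}$ gives $\varphi_k\ge k^{1/10}$, while fewer than $k^{1/10}$ of the $\varphi_j$ exceed $1$. Then $\Omega\ge k^{11/10}/2$, and Lemma 6 applies. ∎

### 3.2 A Sharp Bound for the Uniform Model

**Lemma 9.** *Fix $\varepsilon\in(0,1)$. In the uniform model, if $k$ is large and $a_1\ge k$, then*
$$\pi(\mathbf t)\le\exp\big(-(\sqrt2-3\varepsilon)k^{3/2}\big).$$

*Proof.* Let $\sigma_j$ be the standard deviation of $\mu_{t_j}$. Since $a_j$ is large, Lemma 4 gives $ca_j\le\sigma_j\le Ca_j$ and $t_j\sigma_j\le C$. In particular $t_j\le C/k$. Define
$$H_{ij}=\frac{B_{ij}+B_{ji}}{2\sqrt{\sigma_i\sigma_j}}.$$
Let $\nu$ be the positive unit vector proportional to $(\sigma_j^{-1/2})_j$, and put $P=I-\nu\nu^T$. If $B$ is stable, then $PHP$ is positive semidefinite. We show that a large trace of $H$ is unlikely, and that stability with a small trace is much less likely.

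*Claim (1). $\Pr\big(\operatorname{tr}H\ge(\sqrt2-\varepsilon)k^{3/2}\big)\le C_\varepsilon^k\exp\big(-(1-\varepsilon)(\sqrt2-\varepsilon)k^{3/2}\big)$.*

By Markov's inequality, it suffices to show $\mathbb Ee^{(1-\varepsilon)Y/\sigma}\le C_\varepsilon$ for a diagonal entry $Y$ with parameters $t,a,\sigma$. For $t>0$, differentiating $\log a(t)$ twice gives
$$t^2\sigma^2=\frac{(t/2)^2}{\sinh^2(t/2)}-\frac{(tm/2)^2}{\sinh^2(tm/2)}.$$
If $tm$ exceeds a constant depending on $\varepsilon$, then $t\sigma\ge1-\varepsilon/2$, and Lemma 4(3) gives the bound. Otherwise $a\ge me^{-tm}$ shows that $Y/\sigma$ is bounded.

*Claim (2). For each $\eta\in(0,1/2)$ there is $\Lambda=\Lambda(\eta)$ with the following property. For each $i<j$, one can reveal a function of $(B_{ij},B_{ji})$ that confines $H_{ij}$ to an interval of length $\Lambda$. Except with probability $\eta$, the conditional variance of $H_{ij}$ is at least $1/2-\eta$.*

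Put $\alpha=\sqrt{\sigma_j/\sigma_i}$. Exchanging $i$ and $j$ if necessary, assume $\alpha\ge1$. Then
$$2H_{ij}=\alpha\,B_{ij}/\sigma_j+\alpha^{-1}B_{ji}/\sigma_i.$$
Let $\alpha_0$ be large in terms of $\eta$.

*Case 1: $\alpha>\alpha_0$.* Put $h=\lceil10\sqrt{\sigma_i\sigma_j}\rceil\le11\sigma_j/\alpha_0$. Reveal $B_{ji}$ and $\lfloor B_{ij}/h\rfloor$. Then $H_{ij}$ lies in an interval of length $6$.

Except with probability $h/a_j\le\eta$, all $h$ values in the revealed block are possible. Their probabilities differ by a factor of at most $e^{t_jh}\le2$. The conditional variance of $H_{ij}$ is then at least $(h^2-1)/(96\sigma_i\sigma_j)\ge1$.

*Case 2: $\alpha\le\alpha_0$.* Reveal whether $B_{ij}/\sigma_j$ and $B_{ji}/\sigma_i$ are both at most a constant $\Lambda_0$. If they are not, reveal both entries.

These two variables have variance $1$ and uniformly exponential tails. For large $\Lambda_0$, we therefore reveal both with probability at most $\eta$. Otherwise they remain independent, each with variance at least $1-\eta$. Then $H_{ij}$ lies in $[0,\alpha_0\Lambda_0]$ and has variance at least $(1-\eta)(\alpha^2+\alpha^{-2})/4\ge1/2-\eta$.

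*Claim (3). Given any diagonal with $\operatorname{tr}H<(\sqrt2-\varepsilon)k^{3/2}$, the matrix $B$ is stable with probability at most $e^{-c_\varepsilon k^2}$.*

Reveal the information of Claim (2) for all pairs, with $\eta$ to be chosen in terms of $\varepsilon$. By Hoeffding's inequality, outside an event of probability $e^{-c_\eta k^2}$, at most $\eta k^2$ pairs have conditional variance below $\tau^2=1/2-\eta$. Condition on such an outcome.

Write $H=M+X$, where $M$ is the conditional mean. The matrix $X$ has zero diagonal, and its entries above the diagonal are independent, centred and bounded by $\Lambda$. Since $M$ and $\nu$ have nonnegative entries, $M'=PMP$ satisfies
$$\operatorname{tr}M'=\operatorname{tr}M-\nu^TM\nu<(\sqrt2-\varepsilon)k^{3/2}.$$

Fix a function $f$ that vanishes on $[0,\infty)$, such that $f''$ is a smooth probability density that is positive exactly on $(-1,0)$. Then $f$ is convex, nonincreasing, $1$-Lipschitz and positive on $(-\infty,0)$. Put $\Theta(Y)=\operatorname{tr}f(Y/\sqrt k)$. By (B3), $\Theta$ is convex and
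$$|\Theta(Y)-\Theta(Y')|\le\|Y-Y'\|_*/\sqrt k\le\|Y-Y'\|_F.$$
Stability implies $\Theta(M'+PXP)=0$. By (B2), it is enough to prove $\mathbb E\,\Theta(M'+PXP)\ge c_\varepsilon k$. We do so in four steps.

(i) *Remove the projections from $X$.* We have $\|X-PXP\|_*\le2|X\nu|$ and $\mathbb E|X\nu|^2\le\Lambda^2k$. The expectation therefore changes by at most $2\Lambda$.

(ii) *Make the entries Gaussian.* Let $V=e_ie_j^T+e_je_i^T$. The derivative of $s\mapsto\operatorname{tr}f(Y+sV)$ is $\operatorname{tr}\big(f'(Y+sV)V\big)$. Write $f''(y)=\int\kappa(\xi)e^{\mathrm i\xi y}d\xi$, where $\kappa$ decreases rapidly. Duhamel's formula gives $\|\partial_s^2e^{\mathrm i\xi(Y+sV)}\|\le\xi^2$. Hence the third derivative of $s\mapsto\operatorname{tr}f(Y+sV)$ is bounded by $2\int|\xi\kappa(\xi)|\,d\xi$, uniformly in $Y$ and $k$.

Replace the entries of $X$, one pair at a time, by centred Gaussians of the same variance. By Taylor's theorem, each replacement changes the expectation by $O(\Lambda^3k^{-3/2})$. The total change is $O(\Lambda^3\sqrt k)$.

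(iii) *Equalise the variances.* By Jensen's inequality, lowering to $\tau^2$ every variance that exceeds it does not increase the expectation. Next add independent Gaussians to the exceptional pairs and to the diagonal, so that the random part becomes $\tau W$, with $W$ as in (B4). The added matrix has expected Frobenius norm at most $\sqrt{\eta k^2+k}\le2\sqrt\eta\,k$.

(iv) *Average $M'$.* The map $M'\mapsto\mathbb E\,\Theta(M'+\tau W)$ is convex and invariant under orthogonal conjugation. It therefore does not increase when $M'$ is replaced by $(\operatorname{tr}M'/k)I$.

Since $f$ is nonnegative and nonincreasing, these steps and (B4) give
$$\frac1k\,\mathbb E\,\Theta(M'+PXP)\ge\int f(\sqrt2-\varepsilon+\tau s)\,\rho_{sc}(ds)-2\sqrt\eta-o(1).$$
At $\eta=0$ we have $2\tau=\sqrt2$, and the integral is positive. A small enough $\eta$ thus proves Claim (3).

Claims (1) and (3) give the lemma, because $(1-\varepsilon)(\sqrt2-\varepsilon)>\sqrt2-3\varepsilon$. ∎

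### 3.3 The Expected Number of Candidates

**Theorem 1.** *Fix $\varepsilon>0$. For all large $k$ and all $n\ge k$, we have $E_k\le k^{-k/3}$ in the fixed model, and*
$$E_k\le k^{-k/3}+(\log m)\exp\big(-(\sqrt2-\varepsilon)k^{3/2}\big)$$
*in the uniform model.*

*Proof.* By Lemma 3, only the sum in Corollary 1 remains. At the cost of a factor $k!$, restrict it to vectors with $\varphi_1\le\dots\le\varphi_k$.

Fix $\varphi_1$, and let $\pi_*$ bound $\pi(\mathbf t)$ for all terms with this value. Consider the terms with $h-1\le\Omega<h$, for an integer $h\ge1$. The differences $\varphi_k-\varphi_i$ with $i\ge2$ can be chosen in at most $(kh)^k$ ways. Once they are chosen, $\Phi$ runs through an arithmetic progression of step $(k-1)/k$, so the weights $e^{-|\Phi-\Phi^*|}$ sum to at most $C$.

Use the bound $\pi_*$ for $h\le k^2$, and Lemma 6 for $h>k^2$. Since $\sum_hh^ke^{-h/4}\le k^{Ck}$, this value of $\varphi_1$ contributes at most
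$$k^{Ck}\big(\pi_*+e^{-k^2/4}\big).$$

*Case 1: $\varphi_1\le\log k$.* There are at most $k\log k+1$ such grid values. By Corollary 2, they contribute at most $\exp(-ck^{21/20})$ in total.

*Case 2: $\varphi_1>\log k$.* For large $k$, this does not occur in the fixed model. In the uniform model there are at most $k\log m+1$ such values. Lemma 9, with $\varepsilon/4$ in place of $\varepsilon$, bounds their total by the second term of the theorem. ∎

## 4 Constructing Stable Strategies

The factor $\log m$ in Theorem 1 counts the choices of the smallest scale. We now show that this freedom does produce stable strategies.

**Theorem 2.** *Fix $\varepsilon>0$. In the uniform model with $\log m\ge(1+\varepsilon)b_n$, an ESS exists with probability tending to $1$.*

*Proof.* Choose a small $\delta>0$, and put
$$k=\big\lfloor(1-\delta)2^{-1/3}(\log\log n)^{2/3}\big\rfloor,\qquad l=k-1,\qquad K=\sqrt2\,(1+\delta/2),\qquad T=l+K\sqrt l.$$
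For $\delta$ small enough and $n$ large,
$$m\ge n^{(1+\delta)/k},\qquad Kk^{3/2}\le(1-\delta/2)\log\log n.\tag{4}$$

Let $\mathcal R$ be the set of nonnegative $l\times l$ matrices $R$ whose rows sum to $l$ and which satisfy $z^TRz\ge-(K\sqrt l-1)|z|^2$ for all zero-sum $z$. For $R\in\mathcal R$ define
$$Z=K\sqrt l\,I+R,\qquad u^T=\frac{\mathbf 1^TZ-\mathbf 1^T}{l},\qquad Q(R)=\begin{pmatrix}1&u^T\\0&Z\end{pmatrix}.$$
The matrix $Q(R)$ is nonnegative, and all its rows sum to $T$. We index it by $0,\dots,l$. Let $\mathcal Q$ consist of the nonnegative matrices that are entrywise within $\zeta=k^{-4}$ of some $Q(R)$.

Define $\rho$ by $\rho^k=e^{-k-K\sqrt k}/n$. For each integer $0\le h\le\delta(\log n)/(2k)$, take the scales
$$s_0=m\rho\,2^{-h},\qquad s_1=\dots=s_l=m\rho\,2^{h/l}.$$
By (4), for large $n$,
$$\prod_j\frac{s_j}m=\rho^k,\qquad s_j\ge\tfrac13n^{\delta/(2k)}\ge\frac2\zeta,\qquad\frac{s_j}m\le n^{-1/(2k)}.\tag{5}$$
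Let $\mathcal B_h$ be the set of integer matrices $Q\operatorname{diag}(s_0,\dots,s_l)$ with $Q\in\mathcal Q$. Their entries in column $j$ are at most $2ks_j<m$. The sets $\mathcal B_h$ are disjoint, because $B_{00}/s_0\in[1-\zeta,1+\zeta]$.

*Claim (1). Every $B\in\mathcal B_h$ is admissible, and $q(B)\le C/n$.*

Let $P=I-\mathbf 1\mathbf 1^T/l$. Since $Z\mathbf 1=T\mathbf 1$, we have $Z-\mathbf 1u^T=PZP+(I-P)$. For a zero-sum vector $y=(y_0,z)$ and $0<\omega\le1$, this gives
$$y^TQ(R)\operatorname{diag}(\omega,1,\dots,1)\,y=\omega y_0^2+z^T(Z-\mathbf 1u^T)z\ge\omega y_0^2+|z|^2.$$
Replacing $Q(R)$ by $Q$ changes the left side by at most $k^2\zeta|z|^2\le|z|^2/2$. Taking $\omega=s_0/s_1$ shows that $B$ is stable.

Taking $\omega=1$ shows that the compression of $Q$ to the zero-sum subspace has an inverse of norm at most $2$. Also $|Q\mathbf 1-T\mathbf 1|\le k^{3/2}\zeta$. Hence some vector $w$ with $|w-\mathbf 1|\le k^{-2}$ satisfies $Qw=v'\mathbf 1$, where $v'\le T+1$. So $B$ is admissible, with $x_j$ proportional to $w_j/s_j$.

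For integer points $r$ of the cap, the cubes $r+[0,1)^k$ are disjoint. They lie in the simplex $\{y\ge0:\sum_jw_jy_j/s_j\le T+2\}$. Therefore
$$q\le\frac{(T+2)^k\rho^k}{k!\prod_jw_j}\le Ce^{k+K\sqrt k}\rho^k=\frac Cn.$$

*Claim (2). $F(\mathcal B_h)\ge n^{-k}\exp(-Kk^{3/2}-Ck\log k)$.*

Let $X$ be an $l\times l$ matrix of independent exponential variables of mean $1$. Multiply row $i$ by the factor $\lambda_i$ that makes its sum $l$. The rows of the resulting matrix $R$ are independent and uniform on their simplex, and $\max_i|\lambda_i-1|\to0$ in probability.

For zero-sum $z$ we have $Rz=\operatorname{diag}(\lambda)(X-\mathbf 1\mathbf 1^T)z$. By (B5) and $K>\sqrt2$, it follows that $R\in\mathcal R$ with probability tending to $1$. In the off-diagonal coordinates, $\mathcal R$ thus has volume at least $\frac12(l^l/l!)^l$.

Now add arbitrary amounts in $[0,\zeta/2]$ to the diagonal, row $0$ and column $0$ of $Q(R)$. By Fubini's theorem, the resulting matrices fill a volume of at least
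$$\tfrac12(l^l/l!)^l(\zeta/2)^{3l+1}\ge\exp(k^2-Ck\log k).$$
Multiplying their columns by the $s_j$ and rounding down gives members of $\mathcal B_h$, by (5). Each member arises from a set of volume at most $\prod_js_j^{-k}$. Hence $F(\mathcal B_h)\ge\rho^{k^2}\exp(k^2-Ck\log k)$, which is the claim.

For a set $S$ of size $k$, taken in increasing order, define the event $\mathcal A_S$ as follows: $D_{SS}\in\bigcup_h\mathcal B_h$, and no row outside $S$ lies in its cap. By Lemma 1, $\mathcal A_S$ implies that $S$ supports an ESS. Let $N$ count the events that occur. The two claims and (4) give
$$\mathbb EN\ge\frac{\delta\log n}{2k}\exp\big(-Kk^{3/2}-Ck\log k\big)\ge(\log n)^{\delta/3}.$$

*Claim (3). $\operatorname{Var}N\le\mathbb EN+o(1)$.*

The event $\mathcal A_S$ depends only on the columns in $S$, so disjoint sets give independent events.

Suppose that $|S\cap S'|=i$ with $1\le i<k$, and fix the value of $h$ for each set. We use only the upper bounds $2ks_j$ on the entries. Each holds with probability at most $3ks_j/m$. Apply them to the following three disjoint collections of entries:

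- the $k$ rows of $D_{SS}$;
- the $k-i$ rows of $D_{S'S'}$ indexed by $S'\setminus S$;
- one entry whose row is in $S\cap S'$ and whose column is in $S'\setminus S$.

By (5), and after summing over the two values of $h$,
$$\Pr(\mathcal A_S\cap\mathcal A_{S'})\le(\log n)^2(3k)^{2k^2}\,n^{-(2k-i)}\,n^{-1/(2k)}.$$
There are at most $2^kn^{2k-i}$ such pairs. The sum over all overlapping pairs is thus at most $k2^k(\log n)^2(3k)^{2k^2}n^{-1/(2k)}$, which tends to $0$.

Chebyshev's inequality now gives $\Pr(N=0)\to0$. ∎

## 5 Our Main Result

**Theorem 3.** *Let the $n^2$ payoffs of a symmetric two-player game be independent and uniform on $m=m(n)\ge2$ equally spaced values. For every fixed $\varepsilon\in(0,1)$,*
$$\Pr(\text{an ESS exists})\to\begin{cases}0&\text{if }\ \log m\le(1-\varepsilon)\,2^{1/3}\dfrac{\log n}{(\log\log n)^{2/3}},\\[3mm]1&\text{if }\ \log m\ge(1+\varepsilon)\,2^{1/3}\dfrac{\log n}{(\log\log n)^{2/3}}.\end{cases}$$

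*Proof.* The second case is Theorem 2. In the first case, the number $k_0$ of Lemma 2 satisfies
$$k_0\ge\frac{1-o(1)}{1-\varepsilon}\,2^{-1/3}(\log\log n)^{2/3}.$$
So for some $\delta>0$ and all large $n$, we have $(\sqrt2-\delta)k_0^{3/2}\ge(1+\delta)\log\log n$. By Lemma 1, Lemma 2 and Theorem 1, the probability of an ESS is at most
$$\sum_kE_k\le e^{-c\log^3n}+Ck_0^{-k_0/3}+C(\log m)(\log n)^{-1-\delta}.$$
This tends to $0$, because $m\le n$. ∎

**Theorem 4.** *Let the payoffs be independent, with a fixed distribution whose support is a finite set of at least two rational numbers. There is $c>0$ such that, for large $n$, an ESS exists with probability at most $n^{-c\log\log n}$.*

*Proof.* Here $k_0\ge c\log n$. Lemma 2 and Theorem 1 give $\sum_kE_k\le e^{-c\log^3n}+Ck_0^{-k_0/3}$, and Lemma 1 applies. ∎

### 5.1 A Consequence for Average-Case Complexity

In the fixed model, answering "no" without reading the game is almost always correct. The meaningful question concerns *errorless* algorithms. These may decline to answer, but they never give a wrong answer on any game.

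Let $G(n,r)$ be the random graph with edge probability $r$. The *planted clique conjecture at density $r$* concerns $G(n,r)$ and the same graph with a clique added on a random set of $n^{1/2-\varepsilon}$ vertices. It states that no polynomial-time algorithm distinguishes the two with constant advantage. It is usually stated for $r=1/2$. We need it for $r=p^2$, which equals $1/4$ for fair $0/1$ payoffs.

**Theorem 5.** *Consider the fixed model with rational probabilities.*

1. *Some errorless algorithm for existence of an ESS runs in time $n^{O(\log n)}$ and answers with probability $1-o(1)$.*
2. *Suppose that an errorless algorithm runs in time $T(n)$ and answers with probability at least $1/2$. Then a planted clique of any size $s\ge C\log n$ in $G(n,p^2)$ can be detected in time $T(n)+n^{O(1)}$, with advantage $1/2-o(1)$.*

*In particular, under the planted clique conjecture at density $p^2$, the time $T(n)$ cannot be polynomial.*

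*Proof.* Let $d'$ be the largest possible loss.

*Part 1.* A stable matrix has no pair $i\ne j$ with $B_{ij}=B_{ji}=d'$. A block of size $k$ is therefore stable with probability at most $(1-F(d')^2)^{k(k-1)/2}$. For a suitable $k_1=O(\log n)$, with high probability no principal block of size $k_1$ is stable.

The algorithm checks this, and also checks that no smaller set is a candidate. Each test is rational linear algebra. If all tests succeed it answers "no", and otherwise it declines. Stability passes to principal blocks, so the answer is correct by Lemma 1. The tests succeed with high probability, since $\sum_kE_k\to0$.

*Part 2.* Given a graph, draw the diagonal of $D$ independently from $F$, and let $I=\{i:D_{ii}>0\}$. Fill in each pair $(D_{ij},D_{ji})$ independently, as follows.

- If $i,j\in I$ are adjacent, use $(0,0)$.
- If $i,j\in I$ are not adjacent, draw from $F\otimes F$ conditioned on not being $(0,0)$.
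- Otherwise, draw from $F\otimes F$.

If the graph is $G(n,p^2)$, the entries of $D$ are independent with law $F$. By Theorem 4, the algorithm answers "no" with probability at least $1/2-o(1)$.

Now suppose that a clique was planted, and let $S$ be its intersection with $I$. With high probability $|S|\ge(1-p)s/2$. The block $D_{SS}$ is diagonal with positive diagonal entries, so it is admissible, with $x_i=v/D_{ii}\ge v/d'$.

A row $D_{jS}$ with $j\notin S$ has independent entries with law $F$. It lies outside the cap as soon as more than $d'$ of them are nonzero. For $C$ large, this holds for all such $j$ with high probability. Lemma 1 then gives an ESS, so the algorithm answers "no" with probability $o(1)$. ∎

## 6 Conclusions and Further Work

Whether a large random game has an ESS depends on how finely its payoffs are resolved. For equally spaced and equally likely values, we located the transition up to a factor $1+o(1)$ in $\log m$. For a fixed distribution on finitely many rational values there is typically no ESS, and certifying this is as hard as detecting a planted clique.

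Three questions remain open. We have not determined the width of the critical window in Theorem 3. Rationality of the values is needed for the determinant bound in Lemma 3, and we do not know whether Theorem 4 extends to every nonconstant distribution with an atom at its largest value. Finally, just above the threshold our construction gives supports of size of order $(\log\log n)^{2/3}$, and we do not know whether an ESS can be found there in polynomial time.
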